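# On the Possible Convergence Regions of the Generalized Shift-HSS Splitting Method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized shift-HSS splitting, Nonsymmetric positive definite, Saddle point problem, Convergence region, Spectral radius.

**Abstract.** We ask how the spectral radius $\rho(\alpha,\beta)$ of the generalized shift-HSS (GSFHSS) iteration can depend on its two parameters when the saddle point system is fixed. For every compact set $F$ of positive parameter pairs and every open $U\supset F$, we construct a real system, with one constraint and a normal (1,1)-block, for which the iteration diverges on $F$ and converges everywhere outside $U$. After multiplication by a large constant, $\log\rho$ can also approximate any continuous function on a compact set. If several constraints are allowed, the data can be kept uniformly well conditioned, and every finite set is exactly the set of failing parameters of some system. In the opposite direction, for real systems with one constraint and fixed $\alpha$, we prove that $\log\rho$ is at most $1/8$ of the logarithmic length of the set of failing $\beta$. The constant $1/8$ is sharp.

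## Introduction

The object of this paper is the real saddle point system

$$Kx=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=b. \tag{1}$$

Here $A=H+S\in\mathbb R^{n\times n}$, with $H$ symmetric positive definite and $S$ skew-symmetric, and $B\in\mathbb R^{n\times m}$ has rank $m\ge1$. Huang and Su [1] proposed the GSFHSS iteration $Mx_{k+1}=Nx_k+2b$, where

$$M=\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&B\\-B^T&\beta I\end{pmatrix},\qquad N=\begin{pmatrix}\frac1\alpha(\alpha I-H)(\alpha I-S)&-B\\B^T&\beta I\end{pmatrix}$$

and $(\alpha,\beta)\in\Pi=(0,\infty)^2$. Let $\rho(\alpha,\beta)$ be the spectral radius of $\tau(\alpha,\beta)=M^{-1}N$, with $\rho=\infty$ if $M$ is singular. We call $\{\rho\ge1\}\subset\Pi$ the *failure set* of the system.

The method combines the HSS iteration of Bai, Golub and Ng [2] with the shift-splitting of Bai, Yin and Su [3], which was carried over to saddle point systems in [4, 5, 6]. These methods converge for all positive parameters. For GSFHSS, the criterion in [1] is an inequality between Rayleigh quotients of an eigenvector of $\tau(\alpha,\beta)$. With the quotients frozen, it is a lower bound on $\beta$. But the eigenvector moves with the parameters, so the criterion leaves a basic question open: *what can the convergence region of one fixed system look like?*

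We show that a threshold in $\beta$ describes the region for $n\le2$ and need not do so for $n=3$. In unrestricted dimension, any compact failure set and any continuous profile of iteration counts on a compact set can be approximated (Theorems 3.1 and 3.2). For $m=1$, however, a sharp inequality ties the strength of divergence to the width of the failure set (Theorem 4.1). All results concern the stationary iteration.

The question is modeled on the theorem of Greenbaum, Pták and Strakoš [7] on GMRES convergence curves. Disconnected stability regions are familiar for general feedback systems [8, 9], and we use Nyquist's method of examining the imaginary axis. The difficulty here is that the coefficients are tied together through $HS$, and that convergence must be controlled on the whole quadrant. The use of hyperbolic metrics in gain problems goes back to Tannenbaum; see [10].

## On the Eigenvalues of the GSFHSS Iteration

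We need two known facts. A polynomial is called *stable* if all its roots have negative real part.

**Lemma 2.1** ([2]). For $\alpha>0$, the matrix $[(\alpha I+H)(\alpha I+S)]^{-1}(\alpha I-H)(\alpha I-S)$ has spectral radius less than one.

**Lemma 2.2** ([11, Ch. XV]). A real polynomial $a_4w^4+\dots+a_0$ with $a_0,a_1,a_3>0$ and $a_4\ge0$ is stable if and only if
$$\mathcal H:=a_1a_2a_3-a_1^2a_4-a_0a_3^2>0.$$

We use the coordinates $p=\alpha^2$, $\gamma=\alpha\beta$ on $\Pi$, and write $\overline\Pi=\{p\ge0,\gamma\ge0\}$. Put

$$Q(w)=pI+HS+wA,\qquad \chi(w)=\det\big(Q(w)+\gamma^{-1}w^2BB^T\big).$$

**Lemma 2.3.** The polynomial $\chi$ has degree $n+m$, and

$$\rho=\max_{\chi(w)=0}|\lambda(w)|,\qquad \lambda(w)=\frac{w+\alpha}{w-\alpha}. \tag{2}$$

Thus $\rho<1$ exactly when $\chi$ is stable. Moreover, $Q(w)$ is nonsingular for $\operatorname{Re}w\ge0$, so $\chi(0)\neq0$. If $m=1$, then

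$$\gamma\chi(w)=\det Q(w)\,\big(\gamma+w^2G(p,w)\big),\qquad G(p,w)=B^TQ(w)^{-1}B. \tag{3}$$

**Proof.** We have
$$\tfrac12\big[(w+\alpha)M-(w-\alpha)N\big]=\begin{pmatrix}Q(w)&wB\\-wB^T&\gamma I\end{pmatrix}.$$
The determinant is $\gamma^m\chi(w)$, and its coefficient of $w^{n+m}$ is $\det K\ne0$. Since $M-N=2K$, the number $1$ is not an eigenvalue of $\tau$. This gives (2). The claim on $Q$ follows from Lemma 2.1 and
$$2\alpha Q(w)=(w+\alpha)(\alpha I+H)(\alpha I+S)-(w-\alpha)(\alpha I-H)(\alpha I-S).$$
Formula (3) is the determinant formula for a rank-one update. □

**Proposition 2.1.** If $n\le2$, then for each $\alpha$ there is $\beta_*\ge0$ such that the iteration converges exactly for $\beta>\beta_*$.

**Proof.** For $n=1$, $\chi$ is a quadratic with positive coefficients. For $n=2$ and $s=S_{12}$,

$$\det Q(w)=w^2\det A+w(p+s^2)\operatorname{tr}H+p^2+s^2\det H. \tag{4}$$

So the coefficients $a_0,a_1$ of $\chi$ are positive and independent of $\gamma$. The others are $a_2=\det A+c_2/\gamma$, $a_3=c_3/\gamma$ and $a_4=c_4/\gamma^2$, with $c_3>0$ and $c_4\ge0$. Hence $\gamma^2\mathcal H$ is affine in $\gamma$ with slope $a_1c_3\det A>0$, and Lemma 2.2 applies. □

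**Example 2.1.** Take
$$A=\begin{pmatrix}3&1&0\\-1&3&0\\0&0&3\end{pmatrix},\qquad B=\begin{pmatrix}3\\0\\1\end{pmatrix},\qquad\alpha=1.$$
Then
$$\beta\chi(w)=91w^4+(66+30\beta)w^3+(19+46\beta)w^2+42\beta w+10\beta,$$
and $\mathcal H=36\beta(4\beta-1)(340\beta-253)$. The iteration fails exactly for $1/4\le\beta\le253/340$. So increasing $\beta$ can destroy convergence, even when $H$ is a multiple of $I$.

## On Prescribing the Convergence Region

We take $m=1$ and $A$ block diagonal. A *block* $(h,t,\theta)$ consists of the diagonal block $\left(\begin{smallmatrix}h&t\\-t&h\end{smallmatrix}\right)$ of $A$ and the entries $(\sqrt{2\theta},0)^T$ of $B$. We call $\theta$ its weight. It contributes $\theta F_{h,t}$ to $G$, where

$$F_{h,t}=R_{h,t}+R_{h,-t},\qquad R_{h,t}(p,w)=\frac1{p-itw+h(w-it)}.$$

On the imaginary axis,

$$R_{h,\pm t}(p,i\omega)=\frac1{p\pm t\omega+ih(\omega\mp t)}. \tag{5}$$

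In particular, $\operatorname{Im}R_{h,-t}(p,i\omega)<0$ for $h,t,\omega>0$.

**Lemma 3.1.** Let $h,t\ge1$, $p\ge0$ and $\omega>0$. If $\operatorname{Im}F_{h,t}(p,i\omega)>0$, then
$$\omega<t,\qquad p<th,\qquad \operatorname{Im}F_{h,t}(p,i\omega)\le\frac{8\omega}{1+p}.$$

**Proof.** By (5),
$$\operatorname{Im}F_{h,t}=2h\omega\big[t^2h^2-p^2-2pt^2-(h^2+t^2)\omega^2\big]\,|R_{h,t}R_{h,-t}|^2,$$
which gives the first two claims. If $\omega\le t/2$, then $|R_{h,t}R_{h,-t}|^{-1}\ge\frac34h^2t^2$. So $\operatorname{Im}F_{h,t}\le4\omega/(ht^2)$, and we use $1+p\le2ht$. If $\omega>t/2$, then
$$\operatorname{Im}F_{h,t}\le\operatorname{Im}R_{h,t}\le\frac1{2(p+t\omega)}\le\frac{2\omega}{1+p}.\qquad\square$$

A *base* consists of a number $\eta>0$ and finitely many blocks with $h,t\ge1$, such that the function $\Gamma(p,w)=\eta/w+\sum\theta F_{h,t}(p,w)$ satisfies

$$\operatorname{Im}\Gamma(p,i\omega)\le-\frac{\eta}{2\omega}\qquad(p\ge0,\ \omega>0). \tag{6}$$

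Condition (6) persists when all weights are multiplied by a common factor in $[0,1]$.

Fix a base, distinct numbers $t_1,\dots,t_J\ge1$, and numbers $c_j,\theta_j>0$. For large $\Lambda$, let $\Sigma_\Lambda$ be the system formed from:

- the blocks of the base;
- one scalar block $k=\Lambda^{2/3}$ of $A$, with entry $\sqrt{\eta k}$ in $B$;
- the *resonant blocks* $(\Lambda/c_j,t_j,\theta_j)$, $1\le j\le J$.

Its matrix $A$ is normal, and

$$G=\frac{\eta}{w+p/k}+\Big(\Gamma-\frac\eta w\Big)+\sum_j\theta_jF_{\Lambda/c_j,t_j}. \tag{7}$$

Define on $\overline\Pi$

$$Z_j=(p+t_j^2)\Big(\frac{\gamma}{t_j^2}-\Gamma(p,it_j)\Big),\qquad \varphi_j=c_j\big(\theta_j\operatorname{Re}Z_j^{-1}-1\big). \tag{8}$$

By (6), $\operatorname{Im}Z_j>0$. The next two lemmas show that the functions $\varphi_j$ govern the iteration.

**Lemma 3.2.** For the systems $\Sigma_\Lambda$,
$$\Lambda\log\rho\to2\alpha\max_j\varphi_j\qquad(\Lambda\to\infty),$$
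uniformly on compact subsets of $\Pi$. If $J=1$, the derivatives in $(p,\gamma)$ converge as well, uniformly for $\theta_1$ in a compact interval.

**Proof.** All estimates below are uniform on compact parameter sets. Let $\Delta(w)$ be the factor of $\det Q(w)$ belonging to the base. It is stable by Lemma 2.3. By (3) and (7), the coefficients of $\gamma\chi/\big(k\prod_j(\Lambda/c_j)^2\big)$ are polynomials in $\Lambda^{-1/3},p,\gamma,\theta_j$. At $\Lambda^{-1/3}=0$ this polynomial becomes

$$w\prod_j(w^2+t_j^2)\cdot\Delta(w)\big(\gamma+w^2\Gamma(p,w)\big).$$

It still has degree $n+1$, because $\lim_{w\to\infty}w\Gamma\ge\eta$. So the roots of $\chi$ converge to its roots.

The factor $\Delta\cdot(\gamma+w^2\Gamma)$ is stable. To see this, shrink the base weights to zero. The degree does not change, the value at $0$ is nonzero, and (6) excludes other imaginary roots. At the end we have the stable polynomial $\Delta\cdot(\gamma+\eta w)$. Hence the corresponding roots of $\chi$ satisfy $\Lambda\log|\lambda|\to-\infty$.

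The root near $0$ satisfies $w+p/k=O(w^2)$, so $w\sim-p\Lambda^{-2/3}$. Again $\Lambda\log|\lambda|\to-\infty$.

For the root near $it_j$, write $R=R_{\Lambda/c_j,t_j}$. The equation $\chi(w)=0$ gives

$$\frac{\Lambda}{c_j}(w-it_j)=-(p-it_jw)-\frac{\theta_jw^2}{\gamma+w^2(G-\theta_jR)}\ \longrightarrow\ (p+t_j^2)\big(\theta_jZ_j^{-1}-1\big).$$

Since
$$\log|\lambda(w)|=\frac{2\alpha\operatorname{Re}w}{p+t_j^2}+O(|w-it_j|^2),$$
this root and its conjugate satisfy $\Lambda\log|\lambda|\to2\alpha\varphi_j$. The first claim follows from (2).

The root $it_j$ of the limit is simple, so $\log|\lambda|$ is real analytic in $(\Lambda^{-1/3},p,\gamma,\theta_j)$ near $\Lambda^{-1/3}=0$. It vanishes there to third order in $\Lambda^{-1/3}$. Thus $\Lambda\log|\lambda|$ is also analytic, which proves the second claim. □

**Lemma 3.3.** Let $U\subset\Pi$ be open, and suppose that every $\varphi_j$ is negative on $\overline\Pi\setminus U$. Then for all large $\Lambda$ we have $\rho<1$ on the whole of $\Pi\setminus U$. This remains true, for the same $\Lambda$, when the $\theta_j$ are multiplied by any common factor in $[0,1]$.

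**Proof.** First shrink the resonant weights to zero, and then the base weights. At the end of this path, $\chi$ is a stable polynomial times $\eta kw^2+\gamma kw+\gamma p$, so it is stable. The roots move continuously and avoid $0$.

Suppose the lemma is false. Then along a sequence $\Lambda\to\infty$ there are a point of the path, a pair $(p,\gamma)\in\Pi\setminus U$ and $\omega>0$ with

$$\gamma=\omega^2G(p,i\omega). \tag{9}$$

The first term of (7) has imaginary part $-\eta\omega/(\omega^2+p^2/k^2)$, and the blocks must cancel it. By Lemma 3.1, with $C$ independent of $\Lambda$,
$$\omega\le C,\qquad p\le C\Lambda,\qquad \eta(1+p)\le C(\omega^2+p^2/k^2).$$
Since $p/k^2\le C\Lambda^{-1/3}\to0$, eventually $\eta(1+p)\le2C\omega^2$. So $p$ is bounded, and $\omega$ is bounded away from $0$ and $\infty$.

Pass to a subsequence on which $p$, $\omega$ and the point of the path converge. By (5), we may assume that the resonant sum in (7) converges too, say to $\zeta$. Then $\gamma$ converges by (9), and the limit of $(p,\gamma)$ lies in the closed set $\overline\Pi\setminus U$.

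By (6) and (9), $\zeta\ne0$. So we are eventually on the first part of the path. By (5), $\omega\to t_j$ for one $j$, and only the term with $R_{\Lambda/c_j,t_j}$ contributes to $\zeta$. Since $\operatorname{Re}R_{\Lambda/c_j,t_j}^{-1}=p+t_j\omega$, the limits satisfy
$$\theta_j\operatorname{Re}\zeta^{-1}\ge p+t_j^2 .$$
But (9) gives $Z_j=(p+t_j^2)\zeta$. Hence $\varphi_j\ge0$ at the limit point, a contradiction. □

We next find functions of the form (8) with a single peak at a prescribed point.

**Lemma 3.4.** For each compact $W\subset\Pi$ there is $\eta>0$ with the following property. For every $\xi_0\in W$ there are $\vartheta,y>0$ and $\delta\in(0,1]$ such that, with

$$Z^*=(p+4)\Big(\frac\gamma4+\frac{i\eta}2-\frac{\vartheta}{p+4+i\delta}\Big),\qquad\psi=2y\operatorname{Re}\frac1{Z^*}, \tag{10}$$

we have $\psi(\xi_0)=1$ and $\psi<1$ elsewhere on $\overline\Pi$. Moreover, $\psi\to0$ at infinity, and the Hessian of $\psi$ at $\xi_0$ is negative definite.

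**Proof.** Put $P=p+4$. Then $Z^*=X+iY$ with
$$X=\frac{P\gamma}4-\frac{\vartheta P^2}{P^2+\delta^2},\qquad Y=\frac{\eta P}2+\frac{\vartheta\delta P}{P^2+\delta^2}.$$
Here $Y>0$, and $Y''(P)>0$ because $P^2>3\delta^2$. Let $P_0,\gamma_0$ be the values at $\xi_0$. If $\eta$ is small enough, depending only on $W$, the intermediate value theorem gives $\delta\in(0,1]$ and $\vartheta>0$ with
$$\frac{\delta(P_0-\delta)}{P_0^2+\delta^2}=\frac{2\eta}{\gamma_0-2\eta},\qquad \vartheta=\frac{(\gamma_0-2\eta)(P_0^2+\delta^2)}{4(P_0+\delta)}.$$
These equations give $Y'(P_0)=0$ and $X(\xi_0)=Y(P_0)$. With $y=Y(P_0)=\min Y$,
$$1-\psi=\frac{(X-y)^2+(Y^2-y^2)}{|Z^*|^2}.$$
The claims follow, since $Y''>0$, $\partial X/\partial\gamma>0$ and $|Z^*|\to\infty$ at infinity. □

The key step is that one base can realize any number of these functions at once. We spread each weight $\vartheta$ over many geometrically spaced values of $h$. The contributions then add up at one chosen frequency, while their positive imaginary parts stay small at every frequency.

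**Lemma 3.5.** Let $Z_1^*,\dots,Z_J^*$ have the form (10), with a common $\eta$ and with data $\vartheta_j>0$, $\delta_j\in(0,1]$. For each $L\ge J^2$ there are distinct $t_j\in[2,3]$ and a base, all of whose blocks have $t/h\le3/L$, such that
$$1/Z_j\to1/Z_j^*\qquad(L\to\infty)$$
uniformly on $\overline\Pi$. The derivatives converge locally uniformly.

**Proof.** Fix an integer $n_0\ge8\sum_j\vartheta_j/\eta$. For $1\le j\le J$ and $1\le l\le n_0$, put
$$t_j=2+j/\sqrt L,\qquad h_l=2^lL,\qquad s_{jl}=t_j-\delta_j/h_l\in[1,3],$$
and take the blocks $(h_l,s_{jl},\vartheta_j/n_0)$. For fixed $j$ and $\omega$,
$$R_{h_l,s_{jl}}(p,i\omega)=\frac1{p+s_{jl}\omega-ix_l},\qquad x_l=h_l(t_j-\omega)-\delta_j .$$
Only the terms with $x_l>0$ have positive imaginary part, and $x_{l+1}\ge2x_l$. Summing two geometric series gives
$$\sum_l\operatorname{Im}F_{h_l,s_{jl}}\le\sum_{x_l>0}\frac{x_l}{\omega^2+x_l^2}\le\frac1\omega\sum_{x_l>0}\min\Big(\frac{x_l}\omega,\frac\omega{x_l}\Big)\le\frac4\omega .$$
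The choice of $n_0$ now gives (6).

At $\omega=t_j$, the blocks of group $j$ have $x_l=-\delta_j$, while those of the other groups have $|x_l|\ge2\sqrt L-1$. Also $|R_{h,-s}|\le1/h$ for every block. Hence
$$\Gamma(p,it_j)\to-\frac{i\eta}2+\frac{\vartheta_j}{p+4+i\delta_j}$$
uniformly for $p\ge0$. The $p$-derivatives converge too, since $\partial_pR=-R^2$. Finally, $|Z_j|\ge(p+4)\max(\eta/6,\gamma/9-C)$ with $C$ independent of $L$. So the convergence of $1/Z_j$ is uniform on all of $\overline\Pi$. □

**Theorem 3.1.** Let $W\subset\Pi$ be nonempty and compact, and let $\phi:W\to\mathbb R$ be continuous. Let $U\subset\Pi$ be an open set containing $\{\phi\ge0\}$, and let $\varepsilon>0$. For every sufficiently large $\Lambda$ there is a system (1) with $m=1$, $A$ normal and $\|H^{-1}S\|_2<\varepsilon$, such that

$$|\Lambda\log\rho-\phi|<\varepsilon\ \text{ on }W,\qquad \rho<1\ \text{ on }\Pi\setminus U. \tag{11}$$

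The order $n$ does not depend on $\Lambda$.

**Proof.** Put $\tilde\phi=\phi/(2\alpha)$ and $\varepsilon'=\varepsilon/(2\max_W\alpha)$. For $\xi_0\in W$, take $\psi$ and $y$ from Lemma 3.4 and let $\sigma=\tilde\phi(\xi_0)$. For $c>|\sigma|$, set
$$\varphi^*=\sigma-(c+\sigma)(1-\psi)=c\Big(\theta\operatorname{Re}\frac1{Z^*}-1\Big),\qquad\theta=2y(1+\sigma/c)>0 .$$
Then $\varphi^*\le\sigma$, with equality at $\xi_0$. As $c\to\infty$, $\varphi^*\to-\infty$ uniformly outside each neighborhood of $\xi_0$. Either $\sigma<0$ or $\xi_0\in U$, so we can fix $c$ such that
$$\varphi^*<\tilde\phi+\varepsilon'\ \text{ on }W,\qquad\sup_{\overline\Pi\setminus U}\varphi^*<0 .$$

As $\xi_0$ varies, the relatively open sets $\{\varphi^*>\tilde\phi-\varepsilon'\}$ cover $W$. A finite subcover gives $\varphi_1^*,\dots,\varphi_J^*$ with
$$\max_W\big|\max_j\varphi_j^*-\tilde\phi\big|<\varepsilon',\qquad\sup_{\overline\Pi\setminus U}\max_j\varphi_j^*<0 .$$
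Apply Lemma 3.5, keeping the corresponding $c_j$ and $\theta_j$. For a large fixed $L>3/\varepsilon$, the functions (8) satisfy the same two inequalities. Lemmas 3.2 and 3.3 then give (11) for $\Sigma_\Lambda$. Finally, $\|H^{-1}S\|_2$ is the largest ratio $t/h$ among the blocks, which is below $\varepsilon$ for large $\Lambda$. □

**Corollary 3.1.** Each of the following holds for some system with $m=1$ and $A$ normal.

(a) Given a nonempty compact $F$ and an open $U$ with $F\subset U\subset\Pi$, we have $\rho>1$ on $F$ and $\rho<1$ outside $U$.

(b) Given a positive continuous function $T$ on a compact $W\subset\Pi$, the iteration converges on all of $\Pi$, and the asymptotic iteration count $1/|\log\rho|$ agrees on $W$ with a constant multiple of $T$ to any prescribed relative accuracy.

**Proof.** For (a), take $W=F$, $\phi=1$ and $\varepsilon<1$. For (b), take $\phi=-1/T$, $U=\emptyset$ and $\varepsilon$ small. □

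In particular, the convergence region can have arbitrarily many components, and $\rho$ can have arbitrarily many local minima. For $S=0$ the method is the unconditionally convergent one of [5], so this behavior comes from an arbitrarily small relative skew part.

The systems above have large entries and an ill-conditioned $H$. With more constraints this can be avoided.

**Theorem 3.2.** (a) Every nonempty finite set $F\subset\Pi$ is exactly the failure set of a system with $A$ normal and $m=|F|$.

(b) For each nonempty compact $W\subset\Pi$ there is a constant $C_W$ with the following property. For all $\phi,U,\varepsilon$ as in Theorem 3.1 and all large $\Lambda$, (11) holds for a system, with $n$ and $m$ unrestricted, such that $A$ is normal and
$$\|A\|_2,\ \|H^{-1}\|_2,\ \|B\|_2,\ \|(B^TB)^{-1}\|_2\le C_W.$$

**Proof.** We multiply and divide points $\xi=(p,\gamma)$ coordinatewise, and put $e=(1,1)$. By Lemma 2.3, replacing $(A,B)$ by $(\sqrt{p_0}A,\sqrt{\gamma_0}B)$ replaces $\rho(\xi)$ by $\rho(\xi/\xi_0)$, where $\xi_0=(p_0,\gamma_0)$. For a direct sum of systems, $\rho$ is the maximum over the summands.

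Take $\psi,y$ from Lemma 3.4 for the single point $e$, and let $u_\kappa=2\sqrt p\,(\kappa\psi-1)$. Choose a small closed disc $V\subset\Pi$ centered at $e$, and then $0<\kappa_-<1<\kappa_+$ close to $1$. We can arrange that $u_\kappa$ has negative definite Hessian on $V$ for all $\kappa\in[\kappa_-,\kappa_+]$, and that $\kappa_+\psi-1$ has a negative supremum outside $\operatorname{int}V$.

Use Lemmas 3.5, 3.2 and 3.3 with $J=1$, $c_1=1$ and $\theta_1=2y\kappa$, and fix their large parameters once and for all. We obtain a continuous family of systems, $\kappa\in[\kappa_-,\kappa_+]$, such that:

- $\log\rho_\kappa$ is strictly concave on $V$ and negative outside $\operatorname{int}V$;
- $\max_V\log\rho_\kappa$ is negative at $\kappa_-$ and positive at $\kappa_+$.

For each small $|\sigma|$, choose $\kappa$ with $\max_V\log\rho_\kappa=\sigma$, and rescale so that the maximizer moves to $e$. Call the resulting spectral radius $\rho^\sigma$. Every member of the family with maximum $0$ fails at exactly one point. A direct sum of rescaled copies of such a member proves (a).

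For (b), let $W'=(W/W)\cup(V/V)$, and let $V'$ be an open neighborhood of $e$. There is $c>0$ such that, for all small $|\sigma|$,

$$\rho^\sigma<1\ \text{ off }W',\qquad \log\rho^\sigma\le\sigma\ \text{ on }W',\qquad\log\rho^\sigma\le-c\ \text{ on }W'\setminus V'. \tag{12}$$

The first claim holds because $V/V\subset W'$. The second holds because $\log\rho_\kappa$ is uniformly negative on the compact set $(VW')\setminus\operatorname{int}V$. If the third were false, a limit as $\sigma\to0$ would give a member of the family with maximum $0$ and two failing points.

Choose $V'$ so small that, for every $\xi_0\in W$, we have $|\phi-\phi(\xi_0)|<\varepsilon$ on $W\cap\xi_0V'$, and $\xi_0V'\subset U$ whenever $\phi(\xi_0)\ge0$. For large $\Lambda$ and $\xi_0\in W$, take $\sigma=\phi(\xi_0)/\Lambda$ and rescale $e$ to $\xi_0$. By (12), this system converges outside $U$ and satisfies $\Lambda\log\rho<\phi+\varepsilon$ on $W$. It also has $\Lambda\log\rho(\xi_0)=\phi(\xi_0)$.

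By compactness of $W$, a finite direct sum of these systems satisfies (11). All summands come from one compact family, rescaled by elements of $W/V$. This gives $C_W$. □

## On the Strength of Divergence

In Theorem 3.1, $\log\rho$ is of order $1/\Lambda$. For one constraint, a narrow failure set forces this smallness, whether or not $A$ is normal.

We use hyperbolic metrics of curvature $-1$; see [12]. In a simply connected domain, the Green function of two points at hyperbolic distance $d$ is $\log\coth(d/2)$. The next lemma is a form of a classical estimate for the Teichmüller ring. Let $\mathbb C_+=\{\operatorname{Re}w>0\}$.

**Lemma 4.1.** Let $0<a<1$ and $\mathcal D=\widehat{\mathbb C}\setminus([-1,-a]\cup[a,1])$. Suppose that $\Psi:\mathbb C_+\to\mathcal D$ is holomorphic, $\Psi(w)\in(-a,a)$, and $\Psi(\alpha)\in(\mathbb R\cup\{\infty\})\setminus[-1,1]$. Then
$$\log|\lambda(w)|\le\frac14\log\frac{1+a}{1-a}.$$

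**Proof.** For a suitable $d>0$, there is a conformal map $\Xi$ of the rectangle $0<\operatorname{Re}z<d$, $|\operatorname{Im}z|<\pi/2$ onto the upper half-plane that sends the left side to the gap containing $\infty$ and the right side to $(-a,a)$. Repeated reflection in the vertical sides extends $\Xi$ to a covering of $\mathcal D$ by the strip $|\operatorname{Im}z|<\pi/2$. By symmetry, $\Xi(0)=\infty$ and $\Xi(\pm d)=0$.

Lift $\Psi$ to the strip. The real parts of the lift at $\alpha$ and at $w$ are an even and an odd multiple of $d$, respectively. The metric of the strip is $|dz|/\cos(\operatorname{Im}z)\ge|dz|$. By the Schwarz–Pick lemma, $\alpha$ and $w$ are at distance at least $d$ in $\mathbb C_+$. This means $|\lambda(w)|\le\coth(d/2)$.

Let $\mathcal G$ be the Green function of $\mathcal D$. On the strip, $\mathcal G(\Xi(z),0)$ is positive and superharmonic, with logarithmic poles at $\pm d$. So it dominates the sum of the two Green functions of the strip with these poles. At $z=0$ we get
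$$2\log\coth(d/2)\le\mathcal G(\infty,0)=\frac12\log\frac{1+a}{1-a}.$$
The last value follows from the Green function of $\widehat{\mathbb C}\setminus[a^2,1]$ by squaring the variable. □

**Theorem 4.1.** Let $m=1$ in (1), fix $\alpha>0$, and let $E=\{\beta>0:\rho(\alpha,\beta)\ge1\}$. Then

$$\sup_{\beta>0}\log\rho(\alpha,\beta)\le\frac18\int_E\frac{d\beta}{\beta}. \tag{13}$$

In particular, if $E\subset[\beta_1,\beta_2]$, then $\rho(\alpha,\beta)\le(\beta_2/\beta_1)^{1/8}$ for every $\beta$. The constant $1/8$ cannot be decreased, even for $n=3$.

**Proof.** By Lemma 2.3, $\Theta(w)=w^2G(p,w)$ is holomorphic on $\mathbb C_+$ and real on $(0,\infty)$. Also $\Theta(w)/w\to B^TA^{-1}B>0$ as $w\to\infty$. The set
$$O=\{\gamma>0:\rho>1\}=\{\gamma>0:-\gamma\in\Theta(\mathbb C_+)\}$$
is open and semialgebraic, so it is a finite union of open intervals. Let $\ell=\int_Od\gamma/\gamma$, which is at most the integral in (13). We may assume $0<\ell<\infty$. Then $\overline O$ is a disjoint union of intervals $[\gamma_j,\gamma_j']\subset(0,\infty)$.

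The open map $\Theta$ omits all small negative numbers, so it omits $0$. Hence $\Theta>0$ on $(0,\infty)$, and every real value of $\Theta$ lies in $(0,\infty)$ or in $-O$. Put
$$\Phi(\zeta)=\prod_j\frac{\zeta+\gamma_j'}{\zeta+\gamma_j}.$$
For nonreal $\zeta$, $|\arg\Phi(\zeta)|$ is the total angle under which $-O$ is seen from $\zeta$. This lies in $(0,\pi)$, so $\Phi(\zeta)$ is nonreal. Moreover, $\Phi<0$ on $-O$, and $1<\Phi<e^\ell$ on $(0,\infty)$. Thus $\Phi\circ\Theta$ omits $[0,1]\cup[e^\ell,\infty]$.

Define $a\in(0,1)$ by $(1+a)/(1-a)=e^{\ell/2}$. The Möbius map $T(x)=e^{\ell/2}(x-a)/(x+a)$ sends $[a,1]$ to $[0,1]$ and $[-1,-a]$ to $[e^\ell,\infty]$. If $w\in\mathbb C_+$ is a root of $\chi$ for some $\gamma$, then $\Theta(w)\in-O$. Lemma 4.1, applied to $\Psi=T^{-1}\circ\Phi\circ\Theta$, gives $\log|\lambda(w)|\le\ell/8$. This proves (13).

For sharpness, fix $0<r<1$ and $\alpha=1$. For small $k>0$, take $A=\operatorname{diag}(k,A_2)$ with
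$$A_2=\begin{pmatrix}k^{-6}&-k^{-3}\\-2-k^{-3}&2k^{-1}\end{pmatrix},\qquad B=\Big(1,\ r\sqrt{k^3\det A_2},\ 0\Big)^T.$$
The symmetric part of $A_2$ is positive definite for small $k$. By (4),
$$G=\frac1{1+kw}-r^2\frac{1-2k^2w}{w^2+\mu w+1},\qquad\mu=\frac{2\operatorname{tr}A_2}{\det A_2}\sim k\quad(k\to0).$$
Up to a positive factor, the coefficients of $\chi$ are
$$a_0=\beta,\qquad a_1=\beta(k+\mu),\qquad a_2=\beta(1+k\mu)+1-r^2,$$
$$a_3=\beta k+\mu-r^2(k-2k^2),\qquad a_4=1+2r^2k^3.$$
They are all positive for small $k$. The quadratic polynomial $\mathcal H/(\beta k^2)$ in $\beta$ converges coefficientwise to $(\beta+1-r^2)^2-4\beta$, whose roots are $(1\pm r)^2$. By Lemma 2.2,
$$\int_E\frac{d\beta}\beta\to2\log\frac{1+r}{1-r}\qquad(k\to0).$$

At $\beta=1$, the polynomial $\sum a_jw^j$ tends to $(w^2-rw+1)(w^2+rw+1)$. So (2) gives
$$\log\rho(1,1)\to\frac12\log\frac{2+r}{2-r}.$$
The ratio of this limit to the previous one tends to $1/8$ as $r\to0$. □
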